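# Anytime Discovery with Overlapping Experts via Good–Toulmin Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discovery with probabilistic expert advice, where a learner samples from $K$ unknown distributions in order to see as many distinct interesting items as possible. For disjoint supports, the Good-UCB strategy of Bubeck, Ernst and Garivier is asymptotically optimal at all horizons simultaneously. The case of overlapping supports was left open. We show that no strategy has this property in general, and we determine the exact loss.

Loss is measured by the regret per request, integrated over the logarithm of the horizon. For many experts and large horizons, its minimax value is $\log(4/e)\approx0.386$. This value is attained by an index rule that counts an item positively when it has been seen an odd number of times, and negatively otherwise. Knowing the distributions would not improve it. The corresponding value for Good-UCB is exactly $\log2\approx0.693$. We also prove that, up to a sublinear term, Good-UCB finds at every horizon at least a fraction $0.745$ of the optimal number of items. This improves the factor $1-1/e$ given by submodularity.

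## 1 Introduction

Many sequential sampling problems reward novelty. In the model of Bubeck et al. (2012, 2013), a learner repeatedly calls one of $K$ experts, each of which returns a random item, and an interesting item is worth something only the first time it appears. The model was introduced to search for dangerous contingencies in power systems. Close variants describe species sampling (Battiston et al., 2018), single-cell experiments (Camerlenghi et al., 2020) and influencer marketing (Lagrée et al., 2018).

The theory of Bubeck et al. assumes that no interesting item can be returned by two different experts. It is then optimal, whatever the horizon, to call the expert most likely to return something new. Their strategy, Good-UCB, imitates this greedy rule with Good–Turing estimates. It has regret $O(\sqrt{KT\log T})$ at every horizon $T$, without being told $T$. They observed on a two-round example that the greedy rule is not exactly optimal when supports overlap, but their experiments suggested that asymptotic optimality might survive. The analysis of this case was left as an open direction (Bubeck et al., 2012, Section 7).

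We answer this question. Let $R_T$ be the regret at horizon $T$ against the best strategy that knows both the distributions and $T$. With overlaps, there are instances on which every strategy has regret proportional to $T$ at some large horizons. To quantify this loss we introduce the criterion $\sum_{T\ge T_0}R_T/T^2$, which gives each scale of horizons the same weight. We compute its worst-case value as $T_0\to\infty$ and then $K\to\infty$:

| Strategy | Worst-case value |
|---|---|
| Good-UCB (Theorems 2 and 4) | $\log 2$ |
| Parity-UCB, introduced here (Theorems 1 and 4) | $\log(4/e)$ |
| Best strategy that knows the distributions but not $T$ (Theorems 1 and 4) | $\log(4/e)$ |

Theorem 3 adds a multiplicative guarantee for Good-UCB at each single horizon. Throughout, the tuning constant of Good-UCB is $8\sqrt K$.

The difficulty is that the best allocations for different horizons are no longer nested. An expert that is attractive now may return items that another expert would later have supplied anyway. We show that the right correction is to follow the gradient of the expected number of discoveries at *twice* the current allocation. This gradient is the mean of an influence function that can be estimated from the parities of the observed counts. The constant $4$ in $\log(4/e)$ is the constant of Hardy's inequality (Hardy et al., 1952), and the hard instances follow its near-extremal functions.

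Earlier regret analyses for related discovery models also assume disjoint supports (Lagrée et al., 2018; Chen et al., 2018). With overlaps, the best guarantee valid at all horizons that we know of is the factor $1-1/e$ for the greedy rule with known distributions (Golovin and Krause, 2011). Nested solutions for known deterministic objectives are studied by Bernstein et al. (2022), and Filmus and Ward (2012) optimize coverage through an auxiliary potential.

On the statistical side, our estimator uses the weights of Good and Toulmin (1956) and Efron and Thisted (1976). They were analyzed by Orlitsky et al. (2016), extended to several populations by Raghunathan et al. (2017), and used in a sampling heuristic by Dumitrascu et al. (2018). Estimating the gradient of a concave functional of a mixture through arm-wise means of its influence function is the technique of Carrasco and Cholaquidis (2026). Optimism for concave objectives appears in Agrawal and Devanur (2014) and Berthet and Perchet (2017). In these last three works the utility is a fixed function of the sampling proportions, so one mixture is optimal for all horizons.

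Section 2 defines the model and reduces it to a concave allocation problem. Section 3 constructs the gradient estimators, and Section 4 presents the algorithm. Section 5 proves the upper bounds and Section 6 the matching lower bounds. Section 7 concludes.

### 1.1 Notation

Random variables are written in sans serif font and deterministic vectors in bold. For $\mathbf n\in\mathbb R_+^K$ we put $|\mathbf n|=\sum_kn_k$. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides only universal constants. All statistical errors are expressed through
$$\mathcal E(t)=K\sqrt t\,\log(4t),\qquad t\ge1 .$$
Note that $\int_s^\infty\mathcal E(t)t^{-2}dt=O(\mathcal E(s)/s)$.

## 2 Discovery with probabilistic experts

### 2.1 Sampling model

An instance $\nu$ consists of distributions $P^1,\dots,P^K$ on a countable set and a subset $A$ of interesting items. Let $\mathsf X_{k,i}\sim P^k$, for $k\le K$ and $i\ge1$, be independent. In round $t$ the learner selects an expert $\mathsf I_t$ as a possibly randomized function of the past. It observes the next unused draw of that expert, and whether this draw belongs to $A$. A strategy $\pi$ is an infinite sequence of such selection rules.

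Let $\mathsf N_{t,k}$ be the number of calls to expert $k$ in the first $t$ rounds, and let $\mathsf N_t=(\mathsf N_{t,k})_{k\le K}$. For real $t\ge0$ we set $\mathsf N_t=\mathsf N_{\lfloor t\rfloor}$. Let $\mathsf F_T$ be the number of distinct elements of $A$ seen in the first $T$ rounds.

### 2.2 Regret over all horizons

Put $F_T^\star=\sup_\pi\mathbb E^\pi[\mathsf F_T]$, where the supremum is taken separately for each $\nu$ and $T$. Define
$$R_T=F_T^\star-\mathbb E^\pi[\mathsf F_T]\in[0,T],\qquad \mathcal R_{T_0}(\pi,\nu)=\sum_{T\ge T_0}\frac{R_T}{T^2}.$$
Here $R_T/T$ is the loss per request, and the remaining factor $1/T$ is the scale-invariant prior on the horizon. The cutoff $T_0$ discards horizons too short for learning. With disjoint supports, the bound of Bubeck et al. (2013) gives $\sup_\nu\mathcal R_{T_0}\to0$ as $T_0\to\infty$.

**Remark 1.** The exponent $2$ is the only informative one. With a larger exponent, the sum tends to zero as $T_0\to\infty$ for every strategy. With a smaller one, Theorem 4 shows that its supremum over instances is infinite for every strategy once $K$ is large.

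### 2.3 Reduction to a concave utility

Write $p_k(x)=P^k(x)\mathbf 1_A(x)$. For $\mathbf n\in\mathbb R_+^K$ and real $t>0$, define
$$a_{\mathbf n}(x)=\sum_kn_kp_k(x),\qquad U(\mathbf n)=\sum_x\big(1-e^{-a_{\mathbf n}(x)}\big),\qquad V(t)=\max_{|\mathbf n|=t}U(\mathbf n).$$
We call $a_{\mathbf n}(x)$ the exposure of $x$, and we abbreviate $\mathsf a_t=a_{\mathsf N_t}$.

The function $U$ is concave and vanishes at $0$. Hence $\rho(t)=V(t)/t$ is nonincreasing, with values in $[0,1]$. Moreover $\rho(t)\le\sum_x\min\{1/t,\sum_kp_k(x)\}$, so $\rho(t)\to0$ by dominated convergence.

**Proposition 1.** For every strategy and every integer $T\ge1$,
$$\mathbb E[\mathsf F_T]=\mathbb E[U(\mathsf N_T)]+O(\mathcal E(T)),\qquad F^\star_T=V(T)+O(\mathcal E(T)).$$
Consequently, with $\Gamma(t)=V(t)-\mathbb E[U(\mathsf N_t)]\ge0$,
$$\mathcal R_{T_0}(\pi,\nu)=\int_{T_0}^\infty\frac{\Gamma(t)}{t^2}\,dt+O\Big(\frac{\mathcal E(T_0)}{T_0}\Big).\tag{1}$$

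*Proof.* Fix an integer vector $\mathbf n$ with $|\mathbf n|=T$. Let $\mathsf F(\mathbf n)$ count the distinct interesting items among the draws $\mathsf X_{k,i}$ with $i\le n_k$. Its mean is $\sum_x\big(1-\prod_k(1-p_k(x))^{n_k}\big)$. We have $e^{-p}(1-p^2)\le1-p\le e^{-p}$ on $[0,1]$, and $\prod_k(1-p_k^2)^{n_k}\ge1-\sum_kn_kp_k^2$. Therefore
$$0\le\mathbb E[\mathsf F(\mathbf n)]-U(\mathbf n)\le\sum_k\sum_xp_k(x)\cdot n_kp_k(x)e^{-n_kp_k(x)}\le K.$$

Changing one draw changes $\mathsf F(\mathbf n)$ by at most one. By the bounded differences inequality, $\mathsf F(\mathbf n)$ is sub-Gaussian with variance proxy $T/4$ (Boucheron et al., 2013). There are at most $(T+1)^K$ vectors $\mathbf n$, so
$$\mathbb E\max_{\mathbf n}|\mathsf F(\mathbf n)-U(\mathbf n)|\le K+\sqrt{KT\log(4T)}.$$
Since $\mathsf F_T=\mathsf F(\mathsf N_T)$, this gives the first claim and the upper bound on $F_T^\star$.

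For the lower bound, let $\mathbf n$ attain $V(T)$ and call the experts independently with probabilities $\mathbf n/T$. On average this finds $\sum_x\big(1-(1-a_{\mathbf n}(x)/T)^T\big)\ge V(T)$ items.

Finally, $V$ is $1$-Lipschitz and $\Gamma(t)\le t$. Thus $\Gamma(t)/t^2=R_T/T^2+O(\mathcal E(T)/T^2)$ on $[T,T+1)$, and summing gives (1). ∎

## 3 Influence functions and gradient estimation

The partial derivatives of $U$ are
$$g_k(\mathbf n)=\sum_xp_k(x)e^{-a_{\mathbf n}(x)}\in[0,1].$$
Thus $g_k$ is the mean under $P^k$ of the uncentered influence function $\mathbf 1_Ae^{-a_{\mathbf n}}$. It is nonincreasing in every coordinate. In this section we estimate $g_k(\lambda\mathsf N_{t-1})$ for $\lambda\in\{1,2\}$.

### 3.1 Good–Toulmin weights

For a round $t$, define weights $h_t(j)$, $j\ge0$, and a number $b_t$ as follows.

- If $\lambda=1$, let $h_t(j)=\mathbf 1_{\{j=0\}}$ and $b_t=1$.
- If $\lambda=2$, let $d=\lceil\log_2t\rceil$ and $\mathsf B\sim\mathrm{Bin}(d,1/2)$. Set $h_t(j)=(-1)^j\,\mathbb P(\mathsf B\ge j)$ and $b_t=d+1$.

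In both cases $|h_t|\le1$, and $h_t(j)=0$ for $j\ge b_t$. The next computation follows Orlitsky et al. (2016).

**Lemma 1.** If $\mathsf Z$ is Poisson with mean $a\ge0$, then $|\mathbb E[h_t(\mathsf Z)]-e^{-\lambda a}|\le1/t$.

*Proof.* For $\lambda=1$ the difference is zero. For $\lambda=2$ we have $\mathbb E[h_t(\mathsf Z)]=e^{-a}\,\mathbb E\sum_{j\le\mathsf B}(-a)^j/j!$. Multiplying by $e^a$ and differentiating verifies the identity
$$\sum_{j\le m}\frac{(-a)^j}{j!}=e^{-a}+\int_0^ae^{u-a}\frac{(-u)^m}{m!}\,du.$$
Also $\mathbb E[(-u)^{\mathsf B}/\mathsf B!]=2^{-d}L_d(u)$, where $L_d$ is the Laguerre polynomial. It satisfies $|L_d(u)|\le e^{u/2}$ for $u\ge0$ (Szegő, 1975, (7.21.3)). The error is therefore at most $2^{-d}e^{-a/2}\le1/t$. ∎

### 3.2 A confidence bound under adaptive sampling

Let $\mathsf C_k(x)$ be the number of times expert $k$ returned $x$ before round $t$, and let $\mathsf C(x)=\sum_k\mathsf C_k(x)$. Define
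$$\widehat{\mathsf G}_{t,k}=\frac1{\mathsf N_{t-1,k}}\sum_{x\in A}\mathsf C_k(x)\,h_t\big(\mathsf C(x)-1\big),\qquad \mathsf r_{t,k}=8\sqrt{\frac{Kb_t\log(4t)}{\mathsf N_{t-1,k}}},$$
where terms with $\mathsf C_k(x)=0$ are zero.

**Proposition 2.** Consider a strategy that starts by calling each expert once. For each $t>K$, with probability at least $1-t^{-2}$,
$$\big|\widehat{\mathsf G}_{t,k}-g_k(\lambda\mathsf N_{t-1})\big|\le\mathsf r_{t,k}\quad\text{for all }k.$$

*Proof.* Fix $k$ and a vector $\mathbf n$ of positive integers with $|\mathbf n|=t-1$. Consider the estimator computed from the first $n_j$ draws of each expert $j$. Put $\ell=4K\log(4t)$, so that the radius is $4\sqrt{b_t\ell/n_k}$. The error is always at most $2$, so we may assume $b_t\ell\le n_k$.

First replace the sample sizes by independent Poisson variables with means $n_j$. The counts $\mathsf C_j(x)$ are then independent Poisson variables. The terms $\mathsf Y_x=\mathsf C_k(x)h_t(\mathsf C(x)-1)$, $x\in A$, are independent and satisfy $|\mathsf Y_x|\le\min\{b_t,\mathsf C_k(x)\}$. In particular $\sum_x\mathbb E[\mathsf Y_x^2]\le b_tn_k$.

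The Poisson identity $\mathbb E[\mathsf Zf(\mathsf Z-1)]=\mathbb E[\mathsf Z]\,\mathbb E[f(\mathsf Z)]$ gives $\mathbb E[\mathsf Y_x]=n_kp_k(x)\,\mathbb E[h_t(\mathsf C(x))]$. By Lemma 1 and Bernstein's inequality, outside an event of probability $2e^{-\ell}$,
$$\Big|\frac1{n_k}\sum_x\mathsf Y_x-g_k(\lambda\mathbf n)\Big|\le\sqrt{\frac{2b_t\ell}{n_k}}+\frac{4b_t\ell}{3n_k}+\frac1t\le4\sqrt{\frac{b_t\ell}{n_k}}.$$

A Poisson variable with integer mean $m\ge1$ equals $m$ with probability at least $1/(e\sqrt m)$. Conditioning on the sample sizes being $\mathbf n$ therefore multiplies the failure probability by at most $(e\sqrt t)^K$. A union bound over $k$ and $\mathbf n$ leaves a failure probability of at most $2Kt^K(e\sqrt t)^K(4t)^{-4K}\le t^{-2}$. ∎

## 4 The Parity-UCB algorithm

> **Algorithm 1** (parameter $\lambda\in\{1,2\}$)
>
> 1. In rounds $t=1,\dots,K$, call expert $t$.
> 2. In each round $t>K$, call $\mathsf I_t\in\arg\max_k\{\widehat{\mathsf G}_{t,k}+\mathsf r_{t,k}\}$.

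For $\lambda=1$ this is Good-UCB with tuning constant $8\sqrt K$. We call the case $\lambda=2$ Parity-UCB. It greedily increases $U(2\mathbf n)/2$, which is the expected number of interesting items seen an odd number of times under Poisson sampling. Neither strategy uses a horizon.

Let $\mathsf M_t=\max_kg_k(\lambda\mathsf N_t)$. The next proposition says that the algorithm gains almost $\mathsf M_{t-1}$ in round $t$.

**Proposition 3.** For every integer $t\ge1$, the deficit
$$\mathsf D_t=\sum_{s=1}^t\mathsf M_{s-1}-\frac{U(\lambda\mathsf N_t)}\lambda$$
of Algorithm 1 is nonnegative, and $\mathbb E[\mathsf D_t]=O(\mathcal E(t))$.

*Proof.* By concavity, the increment of $U(\lambda\,\cdot)/\lambda$ in round $s$ lies between $g_{\mathsf I_s}(\lambda\mathsf N_s)$ and $g_{\mathsf I_s}(\lambda\mathsf N_{s-1})$. Along the run, each $g_k$ decreases by at most one in total. Hence
$$0\le\mathsf D_t\le K+\sum_{s\le t}\big(\mathsf M_{s-1}-g_{\mathsf I_s}(\lambda\mathsf N_{s-1})\big).$$
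The first $K$ rounds, and the rounds in which the event of Proposition 2 fails, contribute at most $K+2$ in expectation. Any other round contributes at most $2\mathsf r_{s,\mathsf I_s}$. We conclude using $\sum_{K<s\le t}\mathsf N_{s-1,\mathsf I_s}^{-1/2}\le2\sqrt{Kt}$ and $b_t\le\log_2(4t)$. ∎

## 5 Regret analysis

Throughout this section we run Algorithm 1. For real $t\ge0$ put
$$M(t)=\mathbb E[\mathsf M_t],\qquad\Psi(t)=\int_0^tM(u)\,du,\qquad Q(t)=\mathbb E\sum_x\big(1-e^{-\lambda\mathsf a_t(x)/2}\big)^2 .$$
The function $M$ is nonincreasing with values in $[0,1]$, so $M(t)\le\Psi(t)/t$. The function $Q$ is nondecreasing, and $Q(t)\le t$. Proposition 3 gives
$$\Psi(t)-O(\mathcal E(t))\le\frac{\mathbb E[U(\lambda\mathsf N_t)]}\lambda\le\Psi(t),\tag{2}$$
where the left inequality holds for $t\ge1$ and the right one for $t\ge0$. Since $\rho(t)\to0$, it follows that $\Psi(t)/t\to0$.

We will use, for $y\ge0$,
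$$1-(1+y)e^{-y}\le2(1-e^{-y/2})^2\le y-1+e^{-y}.\tag{3}$$
All three functions vanish at $0$, and their derivatives satisfy $ye^{-y}\le2(e^{-y/2}-e^{-y})\le1-e^{-y}$.

**Lemma 2.** For all real $t\ge0$ and $T>0$, we have $V(T)\le TM(t)+2Q(t)$.

*Proof.* Concavity gives $1-e^{-q}\le qe^{-y}+1-(1+y)e^{-y}$. Take $y=\lambda\mathsf a_t(x)$ and $q=a_{\mathbf n}(x)$, where $\mathbf n$ attains $V(T)$, and sum over $x$. The first terms add up to $\sum_kn_kg_k(\lambda\mathsf N_t)\le T\mathsf M_t$. Bound the others by (3) and take expectations. ∎

### 5.1 Parity-UCB

**Theorem 1.** There is a universal constant $c$ such that, for every instance and every $T_0\ge\max\{c,K^5\}$,
$$\mathcal R_{T_0}(\text{Parity-UCB},\nu)\le\log\frac4e+c\,\frac{\log\log T_0}{\log T_0}.$$

*Proof.* We have $(1-e^{-a})^2=2(1-e^{-a})-(1-e^{-2a})$. With (2), this yields
$$Q(t)=2\mathbb E[U(\mathsf N_t)]-\mathbb E[U(2\mathsf N_t)]\le2\mathbb E[U(\mathsf N_t)]-2\Psi(t)+O(\mathcal E(t)).$$
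Apply Lemma 2 with $T=4t$ and divide by $4t$:
$$\rho(4t)\le\frac{\mathbb E[U(\mathsf N_t)]}t+M(t)-\frac{\Psi(t)}t+O\Big(\frac{\mathcal E(t)}t\Big).\tag{4}$$

Define the locally Lipschitz function
$$\Lambda(t)=\int_t^{4t}\frac{\rho(u)}u\,du-\frac{\Psi(t)}t .$$
Almost everywhere, $t\Lambda'(t)=\rho(4t)-\rho(t)-M(t)+\Psi(t)/t$. Thus (4) reads $\Gamma(t)/t^2\le-\Lambda'(t)+O(\mathcal E(t)/t^2)$. Since $\Lambda(t)\to0$, for every $s\ge1$ we get
$$\int_s^\infty\frac{\Gamma(t)}{t^2}\,dt\le\Lambda(s)+O\Big(\frac{\mathcal E(s)}s\Big)\le\rho(s)\log4-M(s)+O\Big(\frac{\mathcal E(s)}s\Big).\tag{5}$$

It remains to choose $s$. Let $r=\log T_0$ and $J=\lfloor\log T_0/(2\log r)\rfloor$. The function $\rho$ decreases by at most one in total. Hence one of the points $s=r^j\sqrt{T_0}$, $0\le j<J$, satisfies $\rho(s)-\rho(rs)\le1/J$. Lemma 2 with $T=rs$ then gives
$$M(s)\ge\rho(rs)-\frac2r\ge\rho(s)-\frac1J-\frac2r .$$
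The right side of (5) is therefore at most
$$\rho(s)\log\frac4e+\frac1J+\frac2r+O\big(T_0^{-1/20}\log T_0\big).$$
Since $\rho\le1$, $s\le T_0$ and $\Gamma\ge0$, the result follows from (1). ∎

### 5.2 Good-UCB

For $\lambda=1$ the term $Q$ no longer cancels. We control it by a form of Hardy's inequality that tolerates statistical error.

**Lemma 3.** For Good-UCB, every $s\ge1$ and every $\eta\in(0,1]$,
$$\int_s^\infty\frac{Q(t)}{t^2}\,dt\le M(s)+\frac{2Q(2s)}s+\eta+O\Big(\frac{\mathcal E(s)}{\eta^2s}\Big).$$

*Proof.* Let $\theta=1+\eta$, $\mathsf d=\mathsf a_{\theta t}-\mathsf a_t$ and
$$W(t)=\mathbb E\sum_x\big(e^{-\mathsf a_t(x)/2}-e^{-\mathsf a_{\theta t}(x)/2}\big)^2.$$
At most $\eta t+1$ calls are made between times $t$ and $\theta t$, so $\mathbb E\sum_x\mathsf d\,e^{-\mathsf a_t}\le\eta tM(t)+1$. By (2),
$$\mathbb E\sum_xe^{-\mathsf a_t}(1-e^{-\mathsf d})\ge\Psi(\theta t)-\Psi(t)-O(\mathcal E(t)).$$
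Subtracting and using the right inequality of (3), we obtain
$$2W(t)\le t\int_1^\theta\big(M(t)-M(ut)\big)\,du+O(\mathcal E(t)).$$
Also $\int_s^\infty(M(t)-M(ut))\,dt/t\le M(s)\log u\le M(s)(u-1)$. Hence
$$\int_s^\infty\frac{W(t)}{t^2}\,dt\le\frac{\eta^2}4M(s)+O\Big(\frac{\mathcal E(s)}s\Big).\tag{6}$$

Young's inequality gives $Q(\theta t)\le(1+\eta/2)Q(t)+(1+2/\eta)W(t)$. Fix $S\ge\theta s$ and let $I=\int_s^SQ(t)t^{-2}dt$. A change of variables shows that
$$\int_s^S\frac{Q(\theta t)}{t^2}\,dt=\theta\int_{\theta s}^{\theta S}\frac{Q(t)}{t^2}\,dt\ge\theta I-\frac{\eta\,Q(2s)}s .$$
Therefore
$$\frac\eta2I\le\frac{\eta\,Q(2s)}s+\Big(1+\frac2\eta\Big)\int_s^\infty\frac{W(t)}{t^2}\,dt.$$
Insert (6) and let $S\to\infty$. ∎

**Theorem 2.** There is a universal constant $c$ such that, for every instance and every $T_0\ge\max\{c,K^5\}$,
$$\mathcal R_{T_0}(\text{Good-UCB},\nu)\le\log2+\frac c{\log T_0}.$$

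*Proof.* Lemma 2 with $T=2t$ gives $\rho(2t)\le M(t)+Q(t)/t$. Together with (2), this implies
$$\frac{\Gamma(t)}{t^2}\le\frac{\rho(t)-\rho(2t)}t+\frac{Q(t)}{t^2}+\Big(\frac{\Psi(t)}t\Big)'+O\Big(\frac{\mathcal E(t)}{t^2}\Big).$$
Integrate from $s\ge\sqrt{T_0}$. The first term contributes at most $\log2$, and the third contributes $-\Psi(s)/s\le-M(s)$. Lemma 3 with $\eta=1/\log T_0$ then yields
$$\int_s^\infty\frac{\Gamma(t)}{t^2}\,dt\le\log2+\frac{2Q(2s)}s+O\Big(\frac1{\log T_0}\Big).$$

Since $Q(2s)\le2s$, the same lemma gives $\int_{\sqrt{T_0}}^\infty Q(t)t^{-2}dt=O(1)$. Hence $\int_{\sqrt{T_0}}^{T_0}\frac{Q(2s)}s\frac{ds}s=O(1)$, and some $s\in[\sqrt{T_0},T_0]$ has $Q(2s)/s=O(1/\log T_0)$. Use this $s$ together with (1). ∎

We next bound the loss at a single horizon. Let $\kappa\approx0.3415$ be the solution of
$$\int_0^1\frac{dy}{y(1-\log y)+\kappa}=1.$$
The number $1/(1+\kappa)\approx0.745$ is the constant of the i.i.d. prophet inequality. The differential equation used below comes from that literature (Hill and Kertz, 1982; Kertz, 1986; Correa et al., 2017).

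**Theorem 3.** For every instance and every $T\ge1$, Good-UCB satisfies
$$\mathbb E[\mathsf F_T]\ge\frac{F_T^\star}{1+\kappa}-O\big(K\sqrt T\log(4T)\big).$$

*Proof.* Let $\mathbf n$ attain $V(T)$, and put $S(\theta)=\sum_x\min\{a_{\mathbf n}(x),\theta\}$ for $\theta\ge0$. Since $\int_0^\infty\min\{q,\theta\}e^{-\theta}d\theta=1-e^{-q}$, we have $V(T)=\int_0^1S(-\log y)\,dy$.

For $u\in[0,1]$ we have $\min\{q,\theta\}\le qu+\theta(1-u)$. Take $q=a_{\mathbf n}(x)$ and $u=e^{-\mathsf a_t(x)}$, sum over $x$, and use (2). This gives
$$S(\theta)\le TM(t)+\theta\Psi(t)\qquad\text{for all }t,\theta\ge0.$$

By the choice of $\kappa$, the equation $y'=y(1-\log y)+\kappa$ has an increasing solution with $y(0)=0$ and $y(1)=1$. It satisfies $y''=-y'\log y$. With $\psi(s)=\Psi(sT)$ we obtain
$$V(T)=\int_0^1S(-\log y(s))\,y'(s)\,ds\le\int_0^1(\psi'y'+\psi y'')\,ds=(1+\kappa)\Psi(T).$$
The claim follows from (2) and Proposition 1. ∎

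## 6 Lower bounds

The hard instance is made of many levels, which matter at widely separated time scales. Within a level, an expert that returns interesting items more often also repeats itself more often. We first solve an idealized level.

### 6.1 A one-dimensional control problem

Let $L\ge4$ be such that $t_1=e^{2L}$ is an integer. Let $\mathcal W\subset[e^{-L},1]$ be a finite set that contains both endpoints, and in which the logarithms of consecutive points differ by at most $1/L$.

A *path* is a measurable map $s\mapsto(\gamma(s),w(s))$ on $[0,t_1]$. Each of its values is either $(0,0)$, called idle, or $(L+\log w,w)$ with $w\in\mathcal W$. Put $z(t)=\int_0^tw(s)\,ds$ and
$$\mathcal J=\int_1^{t_1}\Big(\int_0^t\gamma(s)\,ds-\frac{z(t)^2}2\Big)\frac{dt}{t^2}.$$
The expression in parentheses equals $\int_0^t(\gamma-zw)\,ds$. The best instantaneous gain, and the shortfall of the path from it, are
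$$H(z)=\max\Big\{0,\max_{w\in\mathcal W}(L+\log w-zw)\Big\},\qquad\omega(s)=H(z(s))-\gamma(s)+z(s)w(s)\ge0.$$

**Lemma 4.**

(a) Every path satisfies $\mathcal J\le L^2-2L\log2+5$.

(b) If $\int_0^{t_1}\omega\le L^{-2}$, then $\mathcal J\le L^2-L-L\log2+19$.

*Proof.* (a) Since $z^2/2\ge\sqrt t\,z-t/2$,
$$\mathcal J\le L+\int_1^{t_1}\int_0^t\big(\gamma(s)-\sqrt t\,w(s)\big)\,ds\,\frac{dt}{t^2}.$$
Exchange the integrals. The times $s\le1$ contribute at most $L$. For $s\ge1$ put $u=e^{-L}\sqrt s$. The integral over $t\in[s,t_1]$ equals
$$\frac{1-u^2}s\Big(\gamma(s)-\frac{2\sqrt s}{1+u}\,w(s)\Big).$$
We have $\log w-\alpha w\le-1-\log\alpha$ for $\alpha>0$. So the last factor is either zero or at most $-\log(2eu)+\log(1+u)$. The displayed quantity is thus at most $\big((-\log(2eu))_+ +u\big)/s$. Using $ds/s=2\,du/u$, we get
$$\mathcal J\le2L+(L-\log(2e))^2+2\le L^2-2L\log2+5.$$

(b) We first bound $z$ from below. Consider a time at which $z\le e^{L-2}$, and put $\xi=\max\{1,z\}\,w$.

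- If $z\le1$, then $H(z)\ge L-z$.
- If $z\ge1$, the largest grid point not exceeding $1/z$ shows that $H(z)\ge L-1-\log z-1/(2L^2)$.

In both cases, idling gives $\omega\ge1/2$, and any other value gives $\omega\ge\xi-1-\log\xi-1/(2L^2)$. For $\xi\le1$ we have $\xi-1-\log\xi\ge(1-\xi)^2/2$. Hence $\omega\le L^{-2}$ forces $\xi\ge1-2/L$.

The set where $\omega>L^{-2}$ has measure at most one. So whenever $z(s)\le e^{L-2}$,
$$\frac{1+z(s)^2}2\ge\int_0^{z(s)}\max\{1,y\}\,dy=\int_0^s\xi\ge\Big(1-\frac2L\Big)(s-1).$$
For $s\ge4$ this gives $z(s)^2\ge2s(1-2/L)(1-2/s)$, and therefore $\log z(s)\ge\frac12\log(2s)-2/L-2/s$.

Now $H(z)\le\min\{L,(L-1-\log z)_+\}$. With $\ell=L-1-\frac12\log2$, it follows that for all $s\in[1,t_1]$,
$$H(z(s))\le\max\Big\{1,\ell-\tfrac12\log s\Big\}+\frac2L+\frac9s.$$
Here the term $9/s$ covers $s\le4$, and the value $1$ covers $z(s)>e^{L-2}$. Finally, $\gamma-zw\le H(z)$ yields
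$$\mathcal J\le L+\int_1^{t_1}H(z(s))\frac{ds}s\le L+(\ell^2+3+\log2)+4+9\le L^2-L-L\log2+19.\qquad∎$$

### 6.2 The hard instance

**Theorem 4.** For every $\varepsilon>0$ there is $K_0$ with the following property. For all $K\ge K_0$ and $T_0\ge1$, some instance $\nu$ with $K$ experts and finitely many items satisfies:

(a) $\mathcal R_{T_0}(\pi,\nu)\ge\log(4/e)-\varepsilon$ for every strategy $\pi$, even one that depends on $\nu$;

(b) $\mathcal R_{T_0}(\text{Good-UCB},\nu)\ge\log2-\varepsilon$.

*Proof.* **Construction.** Fix a large $L$ and a set $\mathcal W$ as above, a small $\eta>0$ and a large integer $\beta$. Set
$$J=\Big\lfloor\frac{1-\eta}{\eta^2L}\Big\rfloor,\qquad m_j=1-j\eta^2L,\qquad\tau_j=\beta^{2j}\qquad(1\le j\le J).$$
Level $j$ consists of a set $S_j$ of $\tau_j$ items and a set $S_j'$ of $\beta\tau_j$ items. All these sets are disjoint, and $A$ is their union.

There is one expert for each pair $(j,w)$ with $w\in\mathcal W$. It returns an interesting item with probability
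$$m_j+\eta^2(L+\log w)\in[\eta,1].$$
Of this mass, $\eta w$ is spread uniformly over $S_j$ and the rest uniformly over $S_j'$. This defines $K_0=J|\mathcal W|$ experts, a number that does not depend on $\beta$. Any further experts never return an interesting item.

Below, $o(1)$ denotes a deterministic quantity that vanishes when first $\beta\to\infty$ and then $\eta\to0$, with $L$ fixed. It is uniform over levels, strategies and $t\le t_1$.

**One level.** Fix $j<J$ and write $\tau=\tau_j$. Any run defines a path, as follows. On $((i-1)/\tau,i/\tau]$ the path equals $(L+\log w,w)$ if $\mathsf I_i=(j,w)$, and it is idle otherwise.

We bound $U(\mathsf N_{t\tau})$ for $t\le t_1$. We count the last round fractionally, which can only increase $U$.

- The levels below $j$ contain at most $2\tau/\beta$ items in all.
- Experts of levels above $j$ have interesting mass at most $m_j$. So the total exposure of the levels $j,\dots,J$ is at most $\tau\big(m_jt+\eta^2\int_0^t\gamma\big)$.
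- Each item of $S_j$ has exposure $\eta z(t)$.

Use $1-e^{-a}\le a-a^2/2+a^3/6$ on $S_j$, and $1-e^{-a}\le a$ on the other items of levels $j,\dots,J$. This gives
$$\frac{U(\mathsf N_{t\tau})}\tau\le m_jt+\eta^2\Big(\int_0^t\gamma-\frac{z(t)^2}2+o(1)\Big).\tag{7}$$

To bound $V(t\tau)$ for $t\in[1,t_1]$, allocate everything to the expert $(j,w)$, where $w$ is the largest grid point not exceeding $t^{-1/2}$. Apply $1-e^{-a}\ge a-a^2/2$. The quadratic terms add up to at most $\tau\eta^2t/2$ on $S_j$ and $\tau t^2/(2\beta)$ on $S_j'$. Hence
$$\frac{V(t\tau)}\tau\ge m_jt+\eta^2\Big(t\big(L-\tfrac12\log t-\tfrac12-\tfrac1L\big)-o(1)\Big).$$
Subtracting (7) and integrating, we find that on every run
$$\int_\tau^{t_1\tau}\frac{V(t)-U(\mathsf N_t)}{t^2}\,dt\ge\eta^2\big(L^2-L-2-\mathcal J-o(1)\big).\tag{8}$$

**Proof of (a).** By Lemma 4(a), the right side of (8) is at least $\eta^2(L\log(4/e)-7-o(1))$. Take $\beta^2>\max\{t_1,T_0\}$. The windows $[\tau_j,t_1\tau_j]$ are then disjoint and lie in $[\beta^2,\infty)$. Also $(J-1)\eta^2L=1-o(1)$. Summing over $j<J$ and using (1),
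$$\mathcal R_{T_0}\ge\mathcal R_{\beta^2}\ge\log\frac4e-\frac7L-o(1).$$

**Proof of (b).** During the first $t_1\tau$ rounds, every item of $S_j'$ or of level $j+1$ has exposure at most $t_1/\beta$. Let $s\in((i-1)/\tau,i/\tau]$ with $i\le t_1\tau$. From $e^{-a}\ge1-a$ we get
$$g_{(j,w)}(\mathsf N_{i-1})\ge m_j+\eta^2\big(L+\log w-z(s)w\big)-\frac{t_1}\beta,\qquad g_{(j+1,1)}(\mathsf N_{i-1})\ge m_j-\frac{t_1}\beta.$$
Thus $\mathsf M_{i-1}\ge m_j+\eta^2(H(z(s))-o(1))$. Combining this with (7) at $t=t_1$ gives
$$\mathsf D_{t_1\tau}\ge\tau\eta^2\Big(\int_0^{t_1}\omega-o(1)\Big).$$

Since $\tau\ge\beta^2$, Proposition 3 implies $\mathbb E\int_0^{t_1}\omega=o(1)$. By Markov's inequality, Lemma 4(b) applies with probability $1-o(1)$. The left side of (8) is always nonnegative, so its expectation is at least $\eta^2(L\log2-21-o(1))$. Summing over levels as before,
$$\mathcal R_{T_0}\ge\log2-\frac{21}L-o(1).$$

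Both claims follow by choosing $L$ large, then $\eta$ small, then $\beta$ large. ∎

**Corollary 1.** With suprema taken over instances with $K$ experts,
$$\lim_{K\to\infty}\lim_{T_0\to\infty}\inf_\pi\sup_\nu\mathcal R_{T_0}(\pi,\nu)=\log\frac4e,\qquad\lim_{K\to\infty}\lim_{T_0\to\infty}\sup_\nu\mathcal R_{T_0}(\text{Good-UCB},\nu)=\log2 .$$
Parity-UCB attains the first limit. That limit is unchanged if the infimum and the supremum are exchanged.

*Proof.* The inner limits exist by monotonicity in $T_0$. Combine Theorems 1, 2 and 4. ∎

**Remark 2.** Fix $L$ large and $\eta$ small, and let $\beta\to\infty$. Inequality (8) for $j=1$ shows that every strategy has $R_T\ge c'T$ at some $T\in[\beta^2,t_1\beta^2]$, where $c'>0$ does not depend on $\beta$. So with a fixed number of overlapping experts, no strategy is asymptotically optimal uniformly in time as the number of items grows.

## 7 Concluding remarks

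Overlap between experts makes ignorance of the horizon costly. On the logarithmic time scale, the minimax cost is $\log(4/e)$, and ignorance of the distributions adds nothing to it asymptotically. Good-UCB pays $\log2$. Replacing its Good–Turing estimate by the Good–Toulmin estimate for a doubled sample removes the difference.

Two related constants remain undetermined. The first is the best fraction of $F_T^\star$ that one strategy can guarantee at every large horizon. Theorem 3 and Remark 2 place it in $[1/(1+\kappa),1)$. The second is the minimax value of $\mathcal R_{T_0}$ for a fixed small number of experts, since our lower bound needs $K$ large.

## References

- S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
- M. Battiston, S. Favaro and Y. W. Teh. Multi-armed bandit for species discovery: a Bayesian nonparametric approach. *Journal of the American Statistical Association*, 113, 2018.
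- A. Bernstein, Y. Disser, M. Groß and S. Himburg. General bounds for incremental maximization. *Mathematical Programming*, 191, 2022.
- Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank–Wolfe. *NeurIPS*, 2017.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- S. Bubeck, D. Ernst and A. Garivier. Optimal discovery with probabilistic expert advice. *IEEE CDC*, 2012. Section numbers refer to arXiv:1110.5447.
- S. Bubeck, D. Ernst and A. Garivier. Optimal discovery with probabilistic expert advice: finite time analysis and macroscopic optimality. *JMLR*, 14:601–623, 2013.
- F. Camerlenghi, B. Dumitrascu, F. Ferrari, B. E. Engelhardt and S. Favaro. Nonparametric Bayesian multi-armed bandits for single cell experiment design. *Annals of Applied Statistics*, 14, 2020.
- M. Carrasco and A. Cholaquidis. Concave statistical utility maximization bandits via influence-function gradients. arXiv:2604.22140, 2026.
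- X. Chen, W. Huang, W. Chen and J. C. S. Lui. Community exploration: from offline optimization to online learning. *NeurIPS*, 2018.
- J. Correa, P. Foncea, R. Hoeksma, T. Oosterwijk and T. Vredeveld. Posted price mechanisms for a random stream of customers. *EC*, 2017.
- B. Dumitrascu, K. Feng and B. E. Engelhardt. GT-TS: experimental design for maximizing cell type discovery in single-cell data. bioRxiv, 2018.
- B. Efron and R. Thisted. Estimating the number of unseen species: how many words did Shakespeare know? *Biometrika*, 63, 1976.
- Y. Filmus and J. Ward. The power of local search: maximum coverage over a matroid. *STACS*, 2012.
- D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 42, 2011.
- I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43, 1956.
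- G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.
- T. P. Hill and R. P. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability*, 10, 1982.
- R. P. Kertz. Stop rule and supremum expectations of i.i.d. random variables: a complete comparison by conjugate duality. *Journal of Multivariate Analysis*, 19, 1986.
- P. Lagrée, O. Cappé, B. Cautis and S. Maniu. Algorithms for online influencer marketing. *ACM Transactions on Knowledge Discovery from Data*, 13, 2018.
- A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.
- A. Raghunathan, G. Valiant and J. Zou. Estimating the unseen from multiple populations. *ICML*, 2017.
- G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.
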